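# Quickest Unloading: Emptying the source is NEXP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lane model of Köhler, Möhring, and Spenke, a quickest $s,t$-flow without time windows can be found in polynomial time. Such a flow minimizes the time at which the last unit arrives. We ask how early the last unit can *leave*.

If waiting is forbidden and numbers are given in binary, this question is NEXP-complete, although there is one commodity and no time window. It therefore has no polynomial algorithm, and this conclusion needs no unproven assumption. The same follows for quickest flows without waiting when the edges at the source share one time window. Already with transit times 1 and 2, the unloading time without waiting is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$ nodes. In contrast, if any number of units may wait on an edge, the optimal arrival and unloading times can be computed in polynomial time, even with arbitrary time windows.

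## 1 Introduction

A ship in a container terminal can sail once the last loaded vehicle has left the quay. It does not have to stay until that vehicle reaches the yard. We call the number of time steps needed to empty the source the *unloading time* of a flow. Minimizing it is the *quickest unloading problem*.

If nodes can store flow without limit, there is nothing to optimize: one saturates the source edges and sorts out the rest later. The model of Köhler, Möhring, and Spenke [10] is different. Its edges are single lanes, its nodes hold one vehicle, and in one variant no vehicle may ever stop. Vehicles that leave faster than the network can deliver them must be kept in motion without colliding.

We determine the complexity of this problem. Without waiting, replacing "last arrival" by "last departure" turns the polynomial problem of [10, Theorem 1] into one that is complete for nondeterministic exponential time.

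### Related work

*Flows over time:* Ford and Fulkerson [5] compute maximum flows over time in polynomial time. Departure times have been studied through *latest* departure flows, which keep flow at the source as long as possible; see [15]. Our objective is the opposite one, and we know of no earlier study of it in the lane model.

*Changing networks:* With unlimited storage in all nodes, Hoppe and Tardos [9] handle piecewise constant capacities in directed networks by submodular minimization. Chawla and Sheridan [3] give a faster method for uniform transit times. Without storage, Bläsius, Feilhauer, and Westenfelder [2] show weak NP-hardness for a single capacity change and point out that membership in NP is unclear. All these problems are maximum flow problems in a time-expanded network, so they can be solved in pseudo-polynomial time.

*Single lanes:* Arulselvan, Groß, and Skutella [1] study flows over time in which each edge gets a fixed orientation. Disser, Klimm, and Lübbecke [4] schedule opposing traffic on a path. For one commodity with time windows and no waiting, [10] proves weak NP-hardness and leaves pseudo-polynomial solvability open. With waiting, demand 1 is polynomial [8], and [10] leaves larger demands open. Our results answer the first question negatively, unless P = NP. They answer the second when queues on edges are unbounded.

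*Periodic problems:* Orlin [12] shows that periodic versions of many NP-complete problems are PSPACE-complete. Marathe et al. [11] obtain NEXP-completeness for periodic satisfiability with long offsets. We start from a variant of their problem. The new step is to force a single commodity in an unchanging graph to solve it.

### The model

We use the model of [10]. Let $G$ be a simple undirected graph with $n$ nodes, a source $s$, and a sink $t$ reachable from $s$. The other nodes are called *inner*. Transit times $\tau(e)$ are positive integers, and $L$ is their sum. All numbers are encoded in binary.

A unit follows a *route* $(v_0,\theta_0),\dots,(v_q,\theta_q)$ with integral times $\theta_i\ge0$. Here $v_0=s$, $v_q=t$, the other nodes are inner, and consecutive nodes are adjacent. Nodes and edges may repeat. The unit enters $v_iv_{i+1}$ at time $\theta_i$ and occupies it during the open interval $(\theta_i,\theta_{i+1})$. Without waiting we require $\theta_{i+1}=\theta_i+\tau(v_iv_{i+1})$. With waiting we require "$\ge$". Excluding returns to $s$ loses nothing, since a route could begin at its last visit to $s$.

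A *flow* of value $d$ consists of $d$ routes that obey the following rules.

- **(R1)** Each inner node is visited by at most one unit at a time.
- **(R2)** Each edge is entered by at most one unit at a time, counting both ends.
- **(R3)** Traversals of an edge in opposite directions occupy disjoint intervals.
- **(R4)** Of two traversals of an edge in the same direction, the one that starts earlier ends earlier.

Without waiting, (R4) is automatic. With waiting, [10] states no explicit bound on the number of units on an edge, and we impose none.

A *time window* is a finite interval during which an edge must not be entered. At other times the edge is *open*. A flow has *horizon* $T$ if all units arrive by time $T$. Its *unloading time* is the least $A$ such that all units start at times in $\{0,\dots,A-1\}$. Our main problem is the following.

> UNLOADING. Given $G,\tau,s,t,d,A$ and no time windows, is there a flow without waiting that has value $d$ and unloading time at most $A$?

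### Outline

Section 2 treats the case with waiting (Theorem 3). Section 3 forbids waiting and proves NEXP-completeness (Theorem 5) and non-approximability (Theorem 10). The two sections are independent.

## 2 The case with waiting - Polynomial solvability

If only the unloading time matters, units can simply queue on the source edges. We therefore consider a more general task with a horizon $T$ and arbitrary time windows. A bound $A$ on the unloading time is then the window $[A,T]$ on all source edges.

### A time-expanded network

A *relaxed flow* is a family of routes with horizon $T$ that respects the time windows, (R1), and (R2) on the source edges. The next lemma uses the familiar device of letting interchangeable units swap roles instead of passing each other; compare [16].

**Lemma 1.** *If waiting is allowed, every relaxed flow can be replaced by a flow with the same value and horizon.*

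*Proof.* Among the relaxed flows of the given value, choose one with the fewest edge traversals. Remove all waiting on edges into $t$, so that (R4) holds on these edges.

Consider all traversals from a node $u$ to an inner node $v$. Their start times are distinct, and so are their end times. Pair the $i$-th start with the $i$-th end and exchange the remainders of the routes accordingly. This respects the transit time, because one of the first $i$ ends belonged to the $i$-th start or a later one. Doing so for all $u,v$ gives (R4) and keeps the number of traversals.

Suppose that (R3) fails. Then a route $P$ goes from $(u,a)$ to $(v,a')$ and another route $Q$ goes from $(v,b)$ to $(u,b')$, where $a<b'$ and $b<a'$. Both $u$ and $v$ are inner. Let $P$ stay on its previous edge until it reaches $u$ at time $b'$, and then continue as $Q$ did. Likewise, let $Q$ reach $v$ at time $a'$ and continue as $P$ did. No new node visit or edge entry is created, and two traversals disappear. This contradicts our choice.

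Thus (R3) holds. Together with (R1), it gives (R2) on the remaining edges. ∎

Relaxed flows correspond to integral flows in the following acyclic network. For each inner node $v$ and $0\le\theta\le T$ there is an arc $(v^-_\theta,v^+_\theta)$ of capacity 1. The holdover arcs $(v^-_\theta,v^-_{\theta+1})$ have infinite capacity. Let $vw$ be open at $\theta$, where $v\ne t$, $w\ne s$, and $\theta+\tau(vw)\le T$. Then there is an arc from $v^+_\theta$ to $w^-_{\theta+\tau(vw)}$, with capacity 1 if $v=s$ and infinite capacity otherwise. All $s^+_\theta$ are identified with $s$ and all $t^-_\theta$ with $t$.

### Finding a minimum cut

This network has exponential size, and the nodes $v^+_\theta$ have no storage. We minimize its cuts directly, using submodularity in the spirit of [9].

Consider a cut of finite capacity. For each inner node $v$ there is a threshold $\pi_v\in\{0,\dots,T+1\}$ such that $v^-_\theta$ is on the source side exactly if $\theta\ge\pi_v$. Put $\pi_t=T+1$. The node $v_\theta^+$ is best placed on the source side unless one of its arcs leads to the sink side. Hence the least capacity of a cut with thresholds $\pi$ is

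$$
\begin{aligned}
\operatorname{cap}(\pi)={}&\sum_{v\text{ inner}}\bigl|\{\theta\ge\pi_v:\text{some }vw\text{ with }w\ne s\text{ is open at }\theta\text{ and }\theta+\tau(vw)<\pi_w\}\bigr|\\
&+\sum_{\text{edges }sw}\bigl|\{\theta\ge0: sw\text{ is open at }\theta\text{ and }\theta+\tau(sw)<\pi_w\}\bigr|.
\end{aligned}
$$

Intersection and union of source sides correspond to the componentwise maximum and minimum of thresholds. So $\operatorname{cap}$ is submodular.

**Lemma 2.** *The minimum of $\operatorname{cap}$ can be computed in polynomial time.*

*Proof.* From the ends of the time windows, obtain $0=b_0<\dots<b_q=T+1$ such that no edge opens or closes within a period $[b_{i-1},b_i)$. Split $\{0,\dots,T+1\}$ into consecutive blocks by starting a new block at each number $b_i$ and each number $b_i+\tau(e)$. There are polynomially many blocks.

Let $\kappa$ assign a block to each inner node. Let $g(\kappa)$ be the minimum of $\operatorname{cap}(\pi)$ with each $\pi_v$ in its assigned block. The block of a number is a monotone function of that number, so $g$ is submodular. Its domain is a product of chains of polynomial length. An integer-valued submodular function on such a lattice can be minimized in polynomial time, given an evaluation oracle [13, Section 49.3].

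It remains to evaluate $g(\kappa)$. Fix an inner node $v$ and a period $[b_{i-1},b_i)$. Put $\ell=\max(b_{i-1},\pi_v)$. For each edge $vw$ with $w\ne s$ that is open in this period, put $r_w=\min(b_i,\pi_w-\tau(vw))$. The contribution of $v$ and this period to $\operatorname{cap}(\pi)$ is

$$\min\{z-\ell:\ z\ge\ell,\ z\ge r_w\text{ for all these }w\}.$$

Each open source edge gives a term of the same form with $\ell=b_{i-1}$.

Once $\kappa$ is fixed, each $\ell$ and each $r_w$ is either a constant or one variable plus a constant. With one variable $z$ per term, we obtain a linear program whose constraints are integral bounds on variables and on differences of two variables. Its matrix is totally unimodular, so its optimum is $g(\kappa)$. ∎

We can now state the result of this section.

**Theorem 3.** *Consider one commodity with arbitrary time windows, where any number of units may wait on an edge. The least horizon for a demand $d$ can be computed in polynomial time. So can the least unloading time subject to a given horizon.*

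*Proof.* By Lemmas 1 and 2 and the max-flow min-cut theorem, the maximum flow value for a given horizon is computable in polynomial time. Apply binary search to $T$ or to $A$. In the first case, the end of the last window plus $d+L$ is an upper bound. ∎

The algorithm returns the optimal values. It does not list the routes, whose number may be exponential.

## 3 The case without waiting

From now on units never wait, and there are no time windows unless we say so.

### 3.1 Bounding the time horizon

UNLOADING prescribes no arrival time, and a network can have doubly exponentially many states. We first show that an exponential horizon suffices. In fact, it is enough that the units can avoid collisions forever. Put $\Lambda=2L(2n+1)+1$.

**Lemma 4.** *Suppose that $d$ units leave $s$ before time $A$ and obey (R1)–(R3). Suppose that each either reaches $t$ or moves forever in the component of $G-s$ containing $t$. Then there is a flow of value $d$ with the same starting times and horizon $A+d\Lambda$.*

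*Proof.* Let $\theta\ge A$, and suppose that some unit has not arrived before $\theta$. We achieve an arrival in $[\theta,\theta+\Lambda)$ without changing anything before $\theta$. Applying this to $\theta=A,A+\Lambda,\dots$ proves the lemma.

Assume that there is no such arrival yet. For $i=0,\dots,n$ let

$$J_i=[\theta+2L(n-i),\ \theta+2L(n+i+1)].$$

Let $h_i$ be the least distance to $t$, measured by transit time in $G-s$, of a node visited during $J_i$. Some node is visited during $J_0$, so $h_i$ is defined and finite. The sequence $h_0\ge\dots\ge h_n$ takes fewer than $n$ values. Hence $h_i=h_{i+1}$ for some $i$.

Take a unit that visits a node $v$ of distance $h_i$ at a time $\theta'\in J_i$. Replace the rest of its walk by a shortest $v,t$-path $P$ in $G-s$. The nodes of $P$ after $v$ have distance less than $h_{i+1}$. They were therefore not visited during $J_{i+1}$, which contains $[\theta'-2L,\theta'+2L]$. Every edge of $P$ has such an end node, so no edge of $P$ was in use during $[\theta',\theta'+L]$. The unit now reaches $t$ by time $\theta'+L$ without a conflict. ∎

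### 3.2 Proof of NEXP-completeness

**Theorem 5.** *UNLOADING, with numbers encoded in binary, is NEXP-complete under polynomial reductions. In particular, it is neither in P nor in NP.*

By Lemma 4, a yes-instance has a flow of exponential size, which can be guessed and checked in exponential time. The second sentence of the theorem follows from the first because NP ≠ NEXP [14].

For hardness we pass through an auxiliary problem. An *interval network* is a simple undirected graph $H$ with positive integral transit times, in which each node $w$ has a nonempty interval $I_w$ of nonnegative integers. Some nodes are *suppliers*, and some others are *receivers*. A *routing* starts one unit at each supplier $x$ at each time in $I_x$. Every unit moves without waiting, visits nodes only during their intervals, and ends at the first receiver it reaches. Rules (R1)–(R3) apply, with (R1) imposed on all nodes.

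We first encode computations by periodic formulas. Then we encode formulas by interval networks. Finally, we remove the intervals.

#### CYCLIC SAT

An instance consists of a number $R=2^m$ and a list of clauses. Each literal has the form $\xi_j[r+a]$ or $\neg\xi_j[r+a]$ with an *offset* $0\le a<R$. The question is whether the variables $\xi_j[r]$, $r\in\mathbb Z_R$, can be set so that every clause holds for every $r\in\mathbb Z_R$. The next lemma is a variant of results in [11]. We include the standard argument.

**Lemma 6.** *CYCLIC SAT is NEXP-hard.*

*Proof.* Fix a nondeterministic exponential time machine and an input. Acceptance is equivalent to the existence of an $S\times S$ Cook–Levin tableau, where $S\ge4$ is a power of two with polynomially many bits. The tableau must have a prescribed first row, prescribed borders, an accepting symbol in a prescribed cell, and legal $2\times3$ subarrays.

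Put $R=S^2$. Give each $r\in\mathbb Z_R$ variables for a tableau symbol and for a binary address in $\mathbb Z_R$. Require the address at $r+1$ to be the address at $r$ plus one, modulo $R$. The addresses then form a rotation of $\mathbb Z_R$, and the position with address $iS+j$ represents cell $(i,j)$.

The conditions on this cell and on the subarray starting there involve only the address at $r$ and the symbols at offsets $0,1,2,S,S+1,S+2$. One circuit of polynomial size checks all requirements at $r$. Introducing a variable for each gate and each $r$ turns this circuit into clauses. ∎

#### From formulas to interval networks

A truth value will be the direction in which an edge is traversed at a certain time. The difficulty is to force these traversals. Units are interchangeable, so a unit that reaches one end of the edge could take the exit meant for oncoming traffic and never cross. We must prevent this at exponentially many times, using polynomially many intervals.

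To do so, we arrange time in a table and let only edges of transit time 1 change the column. One interval creates a surplus of units in the left half of the table. Another creates a deficit in the right half. The surplus is so large that every edge of transit time 1 is needed in every row to carry it across the middle.

**Lemma 7.** *From an instance of CYCLIC SAT one can construct in polynomial time an interval network that has a routing if and only if the instance is satisfiable.*

*Proof.* We may assume $m\ge1$ and that no clause is empty. Let $\omega$ be the number of occurrences of literals in the list of clauses, and put

$$N=\omega R,\qquad K=8N,\qquad B=RK.$$

*Layers and wires:* Every node belongs to a layer $\lambda$. At such a node, the actual time $6B\lambda+\theta$ is called *local time* $\theta$. We give all intervals in local time. They equal $[0,B)$ unless stated otherwise. The local time $rK+c$ with $0\le c<K$ lies in *row* $r$ and *column* $c$.

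A *wire* with *shift* $\delta$ leads from a node in layer $\lambda$ to a node in layer $\lambda+1$. It is a path of two edges with transit times $3B$ and $3B+\delta$, through a private node in layer $\lambda+\frac12$. Every shift will be a multiple of $K$ with $|\delta|\le B$.

In actual time, the intervals of a layer precede those of all higher layers. Hence wires can only be used forwards. A wire adds $\delta$ to the local time and preserves the column.

*Switches and roundabouts:* For each occurrence $o$, layer $m+1$ contains an edge $u_ov_o$, called a *switch*. It also contains a triangle with a distinguished node $p_o$, called a *roundabout*. All switches and roundabouts are node-disjoint. Their $4\omega$ edges have transit time 1 and are called *short*.

There is a supplier $x_o$ in layer $m$ and a receiver $y_o$ in layer $m+2$. Wires $x_o\to p_o\to y_o$ with shift 0 form the *bypass* of $o$.

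*Variables:* Order the occurrences of each $\xi_j$ cyclically, and let $o^+$ be the successor of $o$. Add wires $x_o\to u_o$ and $x_{o^+}\to v_o$ with shift 0. This is the ring used in the classical reduction to three-dimensional matching [7]. The *true end* of the switch of $o$ is $v_o$ if the literal is positive and $u_o$ if it is negated.

*Clauses:* In each clause $C$, fix one occurrence $o_C$. Let $o\in C$ have offset $a$. Connect the true end of its switch to $y_{o_C}$. Connect both ends of its switch to every $y_{o'}$ with $o'\in C\setminus\{o_C\}$.

Each of these connections consists of two wires with shifts $-aK$ and $(R-a)K$. From row $r$, exactly one of them arrives within the receiver's interval, and it arrives in row $r-a \bmod R$.

*Surplus and deficit:* For $i=0,\dots,m$, place a node $\alpha_i$ in layer $i$ and a node $\beta_i$ in layer $m+2+i$. For $i<m$, add two wires $\alpha_i\to\alpha_{i+1}$ with shifts $0$ and $2^iK$, and two wires $\beta_i\to\beta_{i+1}$ with shifts $0$ and $-2^iK$. Add wires with shift 0 from $\alpha_m$ to all nodes $u_o,v_o,p_o$, and from these nodes to $\beta_0$.

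The node $\alpha_0$ is a supplier with interval $[0,4N)$. The node $\beta_m$ is a receiver with interval $[4N,8N)$. The $\alpha$-chain can take a unit from row 0 to any row, and the $\beta$-chain can take it from any row to row 0.

This completes the network, which has polynomial encoding length.

"⇒": Consider a routing. It has $\omega B+4N$ units. This is also the number of pairs consisting of a receiver and a time in its interval. By (R1), exactly one unit ends at each such pair.

Let $f(c)$ be the number of traversals of short edges that start in column $c$, summed over all rows. These traversals lead to column $c+1 \bmod K$, and nothing else changes the column. In each column $c<4N$, exactly $N+1$ units start and exactly $N$ units end. Therefore $f(c)=f(c-1)+1$ for these columns, where $f(-1)=f(K-1)\ge0$. For $c^*=4N-1$ we obtain

$$f(c^*)\ge4N.$$

There are $4\omega$ short edges and $R$ rows, so (R2) gives $f(c^*)\le4N$. Hence **every short edge is entered in column $c^*$ of every row**.

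Fix a row. The three edges of a roundabout are entered simultaneously. By (R1), the three units start at distinct nodes and arrive at distinct nodes. So $p_o$ is left along the roundabout in column $c^*$ and is reached along it in column $c^*+1$.

For a switch, call the end at which it is entered in column $c^*$ its *tail* in this row, and call the other end its *head*. The tail is left along the switch in column $c^*$. The head is reached along it in column $c^*+1$.

Suppose that $v_o$ is a head in row $r$. Consider the unit that starts at $x_{o^+}$ in row $r$ and column $c^*+1$. Its wires lead to $v_o$, $p_{o^+}$, and $u_{o^+}$. The first two nodes are occupied by other units, so it goes to $u_{o^+}$. Thus $u_{o^+}$ is not a head, and $v_{o^+}$ is one.

Following the cyclic order, we see that in row $r$ either all occurrences $o$ of $\xi_j$ have head $v_o$, or all have head $u_o$. Set $\xi_j[r]$ to true in the first case and to false in the second. A true end is now a head exactly if its literal is true in that row.

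Finally, let $C$ be a clause and $r$ a row. Some unit ends at $y_{o_C}$ in row $r$ and column $c^*$. It does not come from $p_{o_C}$, whose unit stays in the roundabout. So it comes from the true end of some $o\in C$ in row $r+a \bmod R$, where $a$ is the offset of $o$. This node is not a tail, since the unit at a tail enters the switch. Hence it is a head, and $C$ holds at $r$.

"⇐": Consider a satisfying assignment. For an occurrence $o$ of $\xi_j$, declare $v_o$ to be the head in row $r$ if $\xi_j[r]$ is true, and $u_o$ otherwise. The other end is the tail.

In each row, the variable wires match the suppliers $x_o$ bijectively to the tails. For each clause $C$ and each $r$, take the heads of the occurrences $o\in C$, each in row $r$ plus its offset. Match them to the receivers $y_{o'}$, $o'\in C$, in row $r$, assigning the head of a true literal to $y_{o_C}$. Altogether, this matches the heads of all rows bijectively to the receivers $y_o$ of all rows.

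Number the pairs $(o,r)$ by $i=0,\dots,N-1$. Switch $i$ and roundabout $i$ mean those of $o$ during row $r$. We route the units as follows.

1. Units that start at some $x_o$ in a column $c<N$ or $c\ge7N$ take the bypass.
2. The unit that starts at $\alpha_0$ in column $i<N$ goes to switch $i$ and moves back and forth on it. Its first node on the switch is chosen so that it is at the head in column $N$. From there it goes to the matched receiver.
3. Units that start at some $x_o$ in a column $N\le c<7N$ go to the matched tail and cross the switch. If $c+1<7N$, they continue to the matched receiver.
4. The unit that reaches the head of switch $i$ in column $7N$ moves back and forth until column $7N+i$. It then takes the $\beta$-chain.
5. The units that start at $\alpha_0$ in columns $N+3i$, $N+3i+1$, $N+3i+2$ enter roundabout $i$ at $p_o$ and circle in a common direction. In each of the columns $4N+3i$, $4N+3i+1$, $4N+3i+2$, one of them is at $p_o$ and leaves through the $\beta$-chain.

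We check that there is no conflict. Switches and roundabouts are used within single rows. A switch carries at most one unit before column $N$ and from column $7N$ on, and it carries a one-way stream in between. Roundabouts are used only in columns $N,\dots,7N-1$, where no unit takes a bypass. The receivers $y_o$ are served from the heads in exactly these columns, and through the bypasses in all others. Each chain carries at most one unit per column, and the $\beta$-chain is used exactly in columns $4N,\dots,8N-1$. So we have a routing. ∎

#### Removing the intervals

In [10, Section 3.1], time windows are simulated by additional commodities. We have only one commodity and cannot prescribe destinations. A tight unloading time, however, prescribes the first move of every unit, and this is enough.

**Lemma 8.** *From an interval network $H$ one can construct in polynomial time an instance of UNLOADING that is a yes-instance if and only if $H$ has a routing.*

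*Proof.* Choose $\Theta$ so that all intervals lie in $[0,\Theta)$ and all transit times are at most $\Theta$. Put $A=2\Theta$, shift all intervals by $2A$, and write $I_w=[a_w,b_w)$ for the results. A unit that enters an edge of $H$ at a node $w$ during $I_w$ reaches the other end during $[2A,3A)$.

Add nodes $s$ and $t$. The demand will be $d=A\cdot\deg(s)$. Thus unloading time at most $A$ forces every source edge to be entered at all times $0,\dots,A-1$. An edge $sw$ of transit time $\theta$ then keeps $w$ occupied throughout $[\theta,\theta+A)$. We say that it sends a *platoon* to $w$ at time $\theta$. For each node $w$ of $H$ we add the following.

- Two *gates* $g_w$ and $g'_w$, each joined to $w$ and to $t$ by edges of transit time 1. A platoon is sent to $g_w$ at time $a_w+1$, and one to $g'_w$ at time $b_w+1-A$.
- If $w$ is a supplier, a platoon to $w$ at time $2A$.
- If $w$ is not a supplier, a platoon to $w$ at time $a_w-A$, and a path $s,h_w,w$ through a new node, with transit times $1$ and $b_w-1$.
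- If $w$ is a receiver, an edge $wt$ of transit time 1.

The resulting graph is simple, and all transit times are positive.

"⇒": Take a flow of value $d$ with unloading time at most $A$. The units that go from $s$ to $h_w$ must continue to $w$. They form a second platoon, which occupies $w$ during $[b_w,b_w+A)$. Hence platoons arrive at every node $w$ of $H$ at all times in $[2A,3A)\setminus I_w$. At a supplier they also arrive at all times in $I_w$.

Consider a unit at a node $w$ of $H$ at a time in $I_w$, where $w$ is not a receiver. Both gates of $w$ are occupied one step later. The unit cannot return to $s$. It cannot move towards $h_w$ either, because an oncoming unit occupies that edge during $(1,b_w)$. So it takes an edge of $H$, and by (R1) it reaches the next node within that node's interval.

Thus every unit that is at a supplier during its interval moves inside $H$, respecting all intervals, until it reaches a receiver. These pieces of routes form a routing.

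"⇐": Take a routing and send all platoons, including those through the nodes $h_w$. The platoons sent to gates continue to $t$. Consider a platoon unit that reaches a node $w$ of $H$ at time $\theta$.

- If $\theta<a_w$, it goes through $g_w$ to $t$, ahead of the platoon of that gate.
- If $\theta\ge b_w$, it goes through $g'_w$ to $t$, behind the platoon of that gate.
- Otherwise $w$ is a supplier and $\theta\in I_w$. The unit follows the routing and goes from its receiver to $t$.

Rule (R1) holds, and every new edge is used in one direction only. So this is a flow of value $d$ with unloading time $A$. ∎

Lemmas 6, 7, and 8 complete the proof of Theorem 5. The result carries over to the objective of [10].

**Corollary 9.** *The decision version of the quickest $s,t$-flow problem with time windows, without waiting, and with binary numbers is NEXP-complete. This holds even if the only windows are one common interval on the source edges.*

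*Proof.* Membership follows by guessing the routes. Given an instance of UNLOADING, put $T=A+d\Lambda$ and close all source edges during $[A,T]$. By Lemma 4, there is a flow of value $d$ with horizon $T$ exactly if the given instance is a yes-instance. ∎

### 3.3 Approximation

Sending all units along one simple path gives unloading time $d$. No flow achieves less than $d/\deg(s)$, so this is an $n$-approximation. We show that it is nearly best possible, even when all numbers are small.

**Theorem 10.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the least unloading time without waiting within a factor $n^{1-\varepsilon}$. This holds without time windows, with transit times in $\{1,2\}$, and with $d\le n$.*

We reduce from the following NP-complete problem [6].

> Given a digraph $D$ with distinct terminals $a_1,b_1,a_2,b_2$, are there node-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$?

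We may assume that $D$ has no loops or parallel arcs, that no arc enters an $a_i$ or leaves a $b_i$, and that $(a_1,b_1)$ is not an arc.

*The gadget:* We build an undirected graph $\Gamma$, adapting the usual reduction from directed to undirected Hamiltonian cycles. Each non-terminal $w$ becomes a triangle $w^-,w^0,w^+$. The terminals remain single nodes, and we write $a_i^+=a_i$ and $b_i^-=b_i$. Each arc $(v,w)$ becomes an edge $v^+w^-$. Attach a leaf $\ell_a$ to $a_2$ and a leaf $\ell_b$ to $b_2$. All these edges have transit time 1. Finally, add a *long* edge $a_1b_1$ of transit time 2. Let $\nu$ be the number of nodes of $\Gamma$.

**Lemma 11.** *If $D$ is a no-instance, then $\nu$ units cannot stay on the edges of $\Gamma$ for two consecutive time steps.*

*Proof.* Regard the midpoint of the long edge as an additional node. By (R2), it holds at most one unit at a time.

In one step, $\nu$ units make $\nu$ departures and $\nu$ arrivals. Each of the $\nu-1$ nodes that are not leaves admits at most one departure and one arrival. By (R2), each leaf admits only one of the two. These bounds sum to $2\nu$, so all are attained.

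No edge of transit time 1 is used twice in the step. The two units on the long edge move in the same direction by (R3), so they use different halves of it. Hence the moves form a directed path between the two leaves together with directed cycles. These are disjoint and cover all nodes.

In particular, both edges at every $w^0$ are used, as are both leaf edges and both halves of the long edge. The other used edges form a perfect matching between the nodes marked $+$ and the nodes marked $-$. Following this matching from $a_1$ and $a_2$ gives two disjoint paths in $D$ that end in $\{b_1,b_2\}$. In a no-instance they lead from $a_2$ to $b_1$ and from $a_1$ to $b_2$. Up to reversal, the path between the leaves is therefore

$$\ell_a,\ a_2,\ \dots,\ b_1,\ \text{midpoint},\ a_1,\ \dots,\ b_2,\ \ell_b.$$

This applies to both steps. The unit that is at the midpoint between the two steps cannot turn, so both paths are directed towards the same leaf. But the unit that reaches this leaf in the first step must leave it in the second. This is a contradiction. ∎

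*Proof of Theorem 10.* Take $k$ disjoint copies of $\Gamma$ and three new nodes $s,z,t$. Join both $s$ and $z$ to every node of every copy, and join $z$ to $t$. All new edges have transit time 1. Put $d=k\nu$, so that $n=d+3$.

Suppose that the two disjoint paths exist. In each copy, the first path forms a cycle with the long edge, and the second extends to a path from $\ell_a$ to $\ell_b$. The remaining nodes form triangles. At time 0, send one unit to $b_1$ and on along the long edge. At time 1, send one unit to every node except $\ell_b$. From time 2 on, the units on the cycle and on the triangles rotate, and the units on the path move back and forth together. This can continue forever. By Lemma 4, the least unloading time is at most 2.

Now let $D$ be a no-instance, and consider a flow of value $d$ with unloading time $A$. The node $z$ cannot be reached before time 2, so at most $A+1$ units visit it by time $A+2$. Every other unit stays within one copy during $[A,A+2]$. By Lemma 11,

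$$k\nu-(A+1)\le k(\nu-1),$$

which gives $A\ge k-1$.

Choose $k=(8\nu)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $\nu$. Then $n^{1-\varepsilon}\le2\nu k^{1-\varepsilon}\le k/4<(k-1)/2$. An approximation within $n^{1-\varepsilon}$ would thus distinguish the two cases. ∎

Applied to these instances with $A=2$, the transformation in Corollary 9 produces only polynomially bounded numbers. Hence the single commodity quickest flow problem with time windows and without waiting is strongly NP-hard. Unless P = NP, no time expansion can solve it in pseudo-polynomial time.

**Remark 12.** *Both reductions use edge-specific transit times and a source of unbounded degree. They do not determine the complexity of unloading in grids or with uniform transit times. Theorem 3 does not cover edges with bounded room for waiting units.*
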